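\documentclass[letterpaper]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm,fullpage,times}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\begin{document}
\title{Which AUC Scores Tell a Contestant to Change the Ranking?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\begin{quote}
A contestant ranks $n_0$ negative and $n_1$ positive test examples and is told the exact Area Under the ROC Curve (AUC) $c$ of that ranking. We ask when this number justifies changing the ranking. If all labelings are equally likely a priori and both class sizes exceed an absolute constant, we prove that the ranking can be improved in expectation if and only if either exactly one pair is misclassified or $c<\frac12+\frac12|1/n_0-1/n_1|$. For scores close to $1$, the posterior probabilities of the labels form the distribution function of Dyson's crank of integer partitions, and the one-pair exception is the crank's well-known anomaly at $1$. We also show that, when the guesses are calibrated probabilities drawn from a bounded density supported away from $0$ and $1$, optimal re-ranking of $n$ examples gains $(\gamma+o(1))n^{-3}$ in expectation, with an explicit constant $\gamma$.
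\end{quote}
\end{abstract}

\section{Introduction}
Many data-mining contests answer each submission with its score on the test set, and in binary classification that score is often the AUC. Whitehill \cite{W16} showed that a single exact AUC value can carry information about individual labels. In his illustration with four examples, a score of $0.75$ identifies every label and reveals that the two middle examples are in the wrong order. His ``Attack 2'' generalizes this idea: compute the posterior probability of each label given the score, and submit those probabilities as new guesses. The attack raised the AUC in simulations with $16$ examples. The obstacle he identified for larger test sets was the exponential number of labelings to be summed over.

There is a second obstacle, which does not depend on computing power. The AUC depends only on the order of the guesses, so the posterior probabilities are useful only if they are \emph{out of order}. We therefore ask which scores produce a posterior that is not monotone in the submitted rank. Our {\bf contributions} are as follows:
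\begin{itemize}
\item[(a)] For a contestant who has only a ranking, and who misclassifies few pairs, we identify the posterior with the distribution of Dyson's crank. This explains the four-example illustration (Proposition~\ref{prop:crank}).
\item[(b)] Our main result classifies every score for such a contestant, provided that both classes exceed an absolute constant in size. Apart from the one-pair case, re-ranking helps exactly when $c<\frac12+\frac12|1/n_0-1/n_1|$. The threshold has no error term, and the classes may be arbitrarily unbalanced (Proposition~\ref{prop:main}).
\item[(c)] For a contestant whose guesses are probabilities, we show that scores appreciably better than predicted, but not almost perfect, leave the order unchanged (Proposition~\ref{prop:good}). For calibrated guesses we find the asymptotic expected gain, which is of order $n^{-3}$ (Proposition~\ref{prop:gain}).
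\end{itemize}

\section{Related Work}
The closest work is \cite{W16} and its sequel \cite{W19}. The sequel puts the labelings compatible with a score in bijection with integer partitions inside a rectangle, counts them by dynamic programming, and leaves open how they might be used to improve a submission. Attacks that use many specially designed submissions, such as that of Blum and Hardt \cite{BH}, lie outside our setting.

Partitions inside a rectangle are counted by the coefficients of Gaussian polynomials. Sylvester \cite{Syl} proved that these coefficients are unimodal, and Pak and Panova \cite{PP} proved strict unimodality. Of the $n-1$ inequalities that make up a monotone posterior, the first and last are instances of Sylvester's theorem. To our knowledge, the others have not been studied for a general rectangle. When the rectangle imposes no constraint, they reduce to identities between the crank and Frobenius symbols due to Andrews \cite{And} and to Hopkins, Sellers and Stanton \cite{HSS}. Proposition~\ref{prop:crank} is a reformulation of those identities, and we claim only its interpretation as new.

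Limit shape theorems \cite{BBE,MPP} describe averages of the posterior over many ranks, but do not compare neighboring ranks. Our method of exponential tilting and Fourier inversion is classical. Melczer, Panova and Pemantle \cite{MPP} used it to estimate consecutive differences of Gaussian coefficients. In our notation, their estimate assumes that $n_0$ and $n_1$ are comparable, that $c$ is bounded away from $1$, and that $n(c-\frac12)\to\infty$. We need a ratio estimate with none of these restrictions. In particular, our threshold lies inside the window excluded by the last one.

\section{AUC, Misclassified Pairs, and Posteriors}
Index the $n=n_0+n_1$ examples by their submitted rank, from lowest to highest, and let $y_1,\ldots,y_n\in\{0,1\}$ be their labels. The AUC is $c=1-d/(n_0n_1)$, where
\begin{equation}\label{eq:d}
d=\#\{i<j: y_i=1,\ y_j=0\}=\sum_j(n+1-j)y_j-\frac{n_1(n_1+1)}2
\end{equation}
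is the number of misclassified pairs.

As in Attack 2, the prior makes the labels independent with $\Pr[y_j=1]=\hat y_j\in(0,1)$. The odds $w_j=\hat y_j/(1-\hat y_j)$ are nondecreasing in $j$. We call the prior \emph{flat} if all $w_j$ are equal; this describes a contestant who submits a ranking but has no beliefs about its quality. We favor the contestant by revealing $n_1$ as well as $c$. The posterior then gives each labeling with the correct $n_1$ and $d$ a probability proportional to $\prod_jw_j^{y_j}$. Write $\mu_j$ for the posterior probability that $y_j=1$.

Placing example $i$ above example $j$, rather than below it, changes the expected contribution of that pair by $(\mu_i-\mu_j)/(n_0n_1)$. Sorting by $\mu$ is therefore optimal (see also \cite{Byrne}), and its expected gain in AUC is
\begin{equation}\label{eq:gain}
\Gamma=\frac1{n_0n_1}\sum_{i<j}(\mu_i-\mu_j)_+ .
\end{equation}
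Thus $\Gamma=0$ if and only if $\mu_1\le\cdots\le\mu_n$.

If $c<\frac12$, reversing the ranking already improves it, so the interesting case is $c\ge\frac12$. The substitution $y_j\mapsto1-y_{n+1-j}$, $\hat y_j\mapsto1-\hat y_{n+1-j}$ preserves $d$ and $\Gamma$ and exchanges the classes. We may therefore assume $n_1\le n_0$ when convenient.

\section{Few Misclassified Pairs: A Simple Example}
In rank order, the labels in the illustration of \cite{W16} are $0,1,0,1$, so $d=1$. Table~\ref{tbl} shows that the inversion in the posterior disappears when $d$ is $2$, $3$ or $4$.

\begin{table}[h]
\begin{center}
\begin{tabular}{c||c|c|c|c|c|c|c|c}
$j-n_0$&$-3$&$-2$&$-1$&$0$&$1$&$2$&$3$&$4$\\\hline
$d=1$&0&0&0&{\bf 1}&{\bf 0}&1&1&1\\
$d=2$&0&0&1/2&1/2&1/2&1/2&1&1\\
$d=3$&0&1/3&1/3&1/3&2/3&2/3&2/3&1\\
$d=4$&1/5&1/5&2/5&2/5&3/5&3/5&4/5&4/5
\end{tabular}
\end{center}
\caption{Posterior probabilities $\mu_j$ under the flat prior, for $n_0,n_1\ge4$.}
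\label{tbl}
\end{table}

These fractions have a classical meaning. The \emph{crank} of a partition is its largest part if no part equals $1$. If exactly $b\ge1$ parts equal $1$, it is the number of parts larger than $b$, minus $b$. Let $\Pi(q)=\prod_{r\ge1}(1-q^r)^{-1}$. By \cite{AG,Gar}, for $d\ge2$ the number of partitions of $d$ with crank $a$ is the coefficient of $q^d$ in
\begin{equation}\label{eq:crank}
\Pi(q)\sum_{r\ge1}(-1)^{r-1}q^{r(r-1)/2+r|a|}(1-q^r).
\end{equation}
For $d=1$ and $a=0$ the coefficient is $-1$. This is the drop in the first row of the table.

\begin{proposition}\label{prop:crank}
Under the flat prior, if $2\le d\le\min(n_0,n_1)$, then $\mu_j$ is the fraction of partitions of $d$ whose crank is less than $j-n_0$. In particular, $\Gamma=0$.
\end{proposition}
\begin{proof}
Let $\lambda_r$ count the negative examples above the $r$th lowest positive example, which then has rank $n_0+r-\lambda_r$. Since $d\le\min(n_0,n_1)$, this is a bijection between compatible labelings and all partitions $\lambda$ of $d$. Pad $\lambda$ with zeros and put $S(\lambda)=\{r-\lambda_r:r\ge1\}$. Then $y_{n_0+a}=1$ exactly when $a\in S(\lambda)$. Let $G_a(q)$ be the generating function, by size, of the partitions with $a\in S(\lambda)$.

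We use a map in the style of Dyson \cite{Dys}. If $r-\lambda_r=a$, delete the $r$th part and add $1$ to each earlier part. This changes the size by $a-1$ and replaces $S$ by $(S\setminus\{a\})-1$. The sets $S(\lambda)$ are exactly the sets of integers whose $r$th smallest element is $r$ for all large $r$. The map is therefore a bijection onto the partitions with $a-1\notin S$, and $G_a=q^{1-a}(\Pi-G_{a-1})$. Iterating gives
\[
G_a=\Pi(q)\sum_{r\ge1}(-1)^{r-1}q^{r(r-1)/2+r(1-a)}\qquad(a\le1).
\]
Hence $G_{a+1}-G_a$ equals \eqref{eq:crank} for $a\le0$. Conjugation of partitions gives $G_a=\Pi-G_{1-a}$, which extends this equality to all $a$. Now sum over $a<j-n_0$.
\end{proof}

In a real contest $d$ is usually far larger than $n$, and this argument does not apply. The next section develops an estimate that covers the remaining scores.

\section{Comparing Two Adjacent Examples}\label{sec:adj}
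Assume $2\le n_1\le n_0$, fix $1\le i<n$, and put
\[
N=n-2,\qquad k=n_1-1\le N/2,\qquad \ell=n-1-i,\qquad \beta=1-\frac{2k}N=\frac{n_0-n_1}{n-2}.
\]
For $j\notin\{i,i+1\}$, the coefficients $n+1-j$ in \eqref{eq:d} are the numbers
\[
x_r=r+2\,\I[r>\ell],\qquad 1\le r\le N.
\]
They form two runs of consecutive integers, one of which may be empty. Let $\omega_r$ be the prior odds of the example with coefficient $x_r$, and define
\[
H(X)=\sum_{\substack{A\subseteq\{1,\ldots,N\},\ |A|=k\\ \sum_{r\in A}x_r=X}}\ \prod_{r\in A}\omega_r,
\qquad X_0=x_1+\cdots+x_k .
\]
Take $X=d+\frac12(k+1)(k+2)-\ell-1$. The compatible labelings with $(y_i,y_{i+1})=(0,1)$ have total weight $w_{i+1}H(X)$, and those with $(1,0)$ have total weight $w_iH(X-1)$. Also $X_0=\frac12k(k+1)+2(k-\ell)_+$. Hence
\begin{equation}\label{eq:red}
\operatorname{sign}(\mu_{i+1}-\mu_i)=\operatorname{sign}\bigl(w_{i+1}H(X)-w_iH(X-1)\bigr),
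\qquad X-X_0=d-|k-\ell| .
\end{equation}
When both weights are positive,
\begin{equation}\label{eq:tanh}
\mu_{i+1}-\mu_i=\Pr[y_i\ne y_{i+1}\mid n_1,d]\,
\tanh\Bigl(\frac12\log\frac{w_{i+1}H(X)}{w_iH(X-1)}\Bigr).
\end{equation}

\noindent{\bf Notation}: In the rest of this section, $1\le k\le N/2$ and $0\le\ell\le N$ are arbitrary, and $(\omega_r)$ is any nondecreasing or nonincreasing sequence in $[1,R]$. (Rescaling all the odds does not affect the posterior.) The constants $C,\kappa>0$ and those implied by $O$, $\lesssim$ and $\asymp$ depend only on $R$.

\subsection{Tilting}
For real $t$, let $B_1,\ldots,B_N$ be independent Bernoulli variables with odds $o_r=\Lambda\omega_re^{-tx_r}$ and means $p_r=o_r/(1+o_r)$. Here $\Lambda$ is chosen so that $\sum_rp_r=k$. Put $\nu_r=p_r(1-p_r)$ and $m(t)=\sum_rp_rx_r$. If $\bar x$ is the $\nu$-weighted mean of the $x_r$, then
\begin{equation}\label{eq:deriv}
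p_r'(t)=-\nu_r(x_r-\bar x),\qquad m'(t)=-\sum_r\nu_r(x_r-\bar x)^2<0.
\end{equation}
For $t\ge0$, define
\[
L=\min(N,1/t),\qquad s=\min(k,L).
\]
Roughly, the uncertain labels occupy $L$ ranks and have total variance $s$.

\begin{lemma}\label{lem:scale}
\begin{itemize}
\item[(i)] For $t>0$, we have $0\le m(t)-X_0\le\sqrt R\sum_{j\ge1}j^2e^{-tj/2}$.
\item[(ii)] For $0\le t\le1$, there is $r_0\in[1,N]$ such that $\nu_r\asymp(s/L)e^{-|r-r_0|/L}$ for all $r$. If $L/k$ is sufficiently large, then also $o_r\lesssim(k/L)e^{-r/L}$.
\item[(iii)] For $0\le t\le1/N$, we have $\nu_r\asymp k/N$ and $m(0)-m(t)\asymp tkN^2$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Let $b=\sum_{r\le k}(1-p_r)=\sum_{r'>k}p_{r'}$. Then
\[
m(t)-X_0=\sum_{r\le k<r'}\frac{(1-p_r)p_{r'}}b\,(x_{r'}-x_r).
\]
Each fraction is at most $\min(1-p_r,p_{r'})\le\sqrt{o_{r'}/o_r}\le\sqrt R\,e^{-t(x_{r'}-x_r)/2}$. At most $j$ of the pairs have $x_{r'}-x_r=j$.

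(ii) Write $\Lambda=e^{\xi/L}$. Since $|tx_r-r/L|\le2$, we have $o_r\asymp e^{(\xi-r)/L}$ and $\nu_r\asymp e^{-|\xi-r|/L}$. If $\xi\le1$, then $p_r\asymp\nu_r\asymp o_r$, and summing gives $k\asymp Le^{\xi/L}\lesssim L$. Thus $s\asymp k$, and both claims hold with $r_0=1$. If $\xi>1$, then $p_r\gtrsim1$ for $r\le L$, so $k\gtrsim L$ and $s\asymp L$. Some $p_r$ is at most $\frac12$, so $\xi\le N+O(L)$, and we can take $r_0=\min(\xi,N)$.

(iii) Here $L=N$ and $s=k$. Apply (ii) and \eqref{eq:deriv}.
\end{proof}

\subsection{The Ratio of Consecutive Counts}
The second error term in the next lemma vanishes in the symmetric cases. This is what will give an exact threshold.

\begin{lemma}\label{lem:ratio}
Suppose that $X$ is an integer, $t\ge0$, $m(t)=X-\frac12$, and $s$ is sufficiently large. Then $H(X)$ and $H(X-1)$ are positive, and
\begin{equation}\label{eq:coarse}
\log\frac{H(X)}{H(X-1)}=t+O\Bigl(\frac1{sL}\Bigr).
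\end{equation}
If in addition the $\omega_r$ are all equal and $t\le1/N$, then
\begin{equation}\label{eq:fine}
\log\frac{H(X)}{H(X-1)}=t+O\Bigl(\frac tk+\frac{\beta\ell}{kN^3}\Bigr).
\end{equation}
\end{lemma}
\begin{proof}
{\bf Step 1 (Fourier inversion)}: Let $P(a,b)=\Pr[\sum B_r=a,\ \sum x_rB_r=b]$, and write $P_+=P(k,X)$ and $P_-=P(k,X-1)$. As a function of $b$, the probability $P(k,b)$ is proportional to $e^{-tb}H(b)$. It therefore suffices to bound $\log(P_+/P_-)$ by the stated error terms. Put $v_r=x_r-r_0$ and $z_r=\psi+\theta v_r$, and define
\[
\chi_p(z)=(1-p)e^{-\ii pz}+pe^{\ii(1-p)z},\qquad \Phi(\psi,\theta)=\prod_r\chi_{p_r}(z_r),
\]
\[
\phi(\theta)=\frac1{2\pi}\int_{-\pi}^{\pi}\Phi\dd\psi
=\E\Bigl[\I\bigl[\textstyle\sum B_r=k\bigr]\,e^{\ii\theta\sum v_r(B_r-p_r)}\Bigr].
\]
Since $m(t)=X-\frac12$, we have $P_\pm=\frac1{2\pi}\int_{-\pi}^\pi\phi(\theta)e^{\mp\ii\theta/2}\dd\theta$. Thus
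\begin{equation}\label{eq:inv}
P_++P_-=\frac1\pi\int_{-\pi}^\pi\cos\frac\theta2\,\re\phi\dd\theta,\qquad
P_+-P_-=\frac1\pi\int_{-\pi}^\pi\sin\frac\theta2\,\im\phi\dd\theta .
\end{equation}
With $\nu=p(1-p)$, we have $\chi_p(0)=1$ and $\chi_p'(z)=-2\nu\sin(z/2)e^{\ii(1-2p)z/2}$. From this formula and its derivative in $p$, integration in $z$ gives, for all real $z$,
\begin{equation}\label{eq:chi}
\begin{gathered}
|\chi_p'|\le\nu|z|,\qquad |\im\chi_p'|\le\nu|1-2p|z^2,\qquad |\im\chi_p|\le\nu|1-2p||z|^3,\\
|\chi_p-e^{-\nu z^2/2}|\lesssim\nu|z|^3,\qquad |\partial_p\chi_p|\lesssim z^2,\qquad |\im\partial_p\chi_p|\lesssim|z|^3 .
\end{gathered}
\end{equation}
We will also use the following inequality for complex numbers, which follows by induction:
\begin{equation}\label{eq:im}
\Bigl|\im\prod_ra_r\Bigr|\le\sum_r|\im a_r|\prod_{r'\ne r}|a_{r'}|.
\end{equation}
Call $\theta\in[-\pi,\pi]$ \emph{inner} if $L|\theta|\le s^3$, and \emph{outer} otherwise.

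{\bf Step 2 (inner $\theta$)}: Put $\rho=(\psi^2+L^2\theta^2)^{1/2}$. By Lemma~\ref{lem:scale}(ii), $\sum\nu_r|z_r|^j\lesssim s\rho^j$ for $j=2,3$. Moreover, one of the two runs contains an interval of $J\asymp L$ indices on which $\nu_r\gtrsim s/L$ and $|v_r|\lesssim L$. If $\bar v$ is the mean of $v_r$ on this interval, then summing over the interval gives
\[
\sum(1-\cos z_r)=J\bigl(1-D\cos(\psi+\theta\bar v)\bigr),\qquad D=\frac{\sin(J\theta/2)}{J\sin(\theta/2)} .
\]
We claim that this is $\gtrsim J\min(1,\rho^2)$. The bound $1-|D|\gtrsim\min(1,J^2\theta^2)$ proves the claim when $L|\theta|$ exceeds a small constant. Otherwise $D\ge\frac12$ and $|\theta\bar v|\le1$, so
\[
(1-D)+D\bigl(1-\cos(\psi+\theta\bar v)\bigr)\gtrsim L^2\theta^2+(\psi+\theta\bar v)^2\gtrsim\rho^2 .
\]
Now $|\chi_p(z)|\le e^{-\nu(1-\cos z)}$. Hence the product defining $\Phi$, even with up to two factors omitted, is $O(\mathcal E)$, where $\mathcal E=e^{-\kappa s\min(1,\rho^2)}$. The inner region has area $O(s^3/L)$, and $\rho\lesssim s^3$ on it. Splitting it at $\rho=1$ gives
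\begin{equation}\label{eq:mom}
\iint_{\rm inner}\rho^j\mathcal E\dd\psi\dd\theta\lesssim L^{-1}s^{-1-j/2}\qquad(0\le j\le6).
\end{equation}

{\bf Step 3 (outer $\theta$)}: Outer values exist only if $L>s^3/\pi$. In that case $s=k$, the ratio $L/k$ is large, and $\beta\ge\frac12$. Let $\zeta_r=o_re^{\ii\theta v_r}$, and let $e_j$ denote the $j$th elementary symmetric polynomial. Then
\begin{equation}\label{eq:ek}
\phi(\theta)=e^{-\ii\theta\sum p_rv_r}\,e_k(\zeta)\prod_r(1-p_r).
\end{equation}
We bound $e_k$ using only a linear and a quadratic sum, in the spirit of \cite{GY}. Lemma~\ref{lem:scale}(ii) gives $\sum|\zeta_r|^2\lesssim k^2/L$. The sequence $o_r$ is a product of two monotone sequences, so its total variation is $O(k/L)$. Summation by parts on each run then gives $|\sum\zeta_r|\lesssim k/(L|\theta|)$. Both bounds remain true if one term is omitted.

Apply Cauchy's estimate to $\prod_r(1+z\zeta_r)$ on the circle of radius $\eta=(L|\theta|/k)^{1/2}$, using $|1+a|\le\exp(\re a+|a|^2/2)$. This gives $|e_j(\zeta)|\le C^k\eta^{-j}$. Since $\eta\ge(L|\theta|)^{1/3}\ge k$ and $k$ is large,
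\begin{equation}\label{eq:outer}
|e_k(\zeta)|,\ |e_{k-1}(\zeta)|\le(L|\theta|)^{-10},
\end{equation}
also with one variable omitted. We note that $\int_{\rm outer}(L|\theta|)^{-8}\dd\theta\lesssim s^{-21}/L$.

{\bf Step 4 (proof of \eqref{eq:coarse})}: Fix a large constant $b$. On the region $\rho\le b/\sqrt s$, \eqref{eq:chi} gives
\[
\Phi=\exp\Bigl(-\frac12\sum\nu_rz_r^2\Bigr)+O(b^3/\sqrt s).
\]
The Gaussian term contributes $\gtrsim1/(sL)$ to $P_++P_-$, with a constant independent of $b$. By Steps 2 and 3, everything else contributes at most $(Ce^{-\kappa b^2}+o(1))/(sL)$ in absolute value as $s\to\infty$. Choosing $b$ and then $s$ large, we obtain $P_++P_-\asymp1/(sL)$.

On the inner region, \eqref{eq:chi} and \eqref{eq:im} give $|\im\Phi|\lesssim s\rho^3\mathcal E$, and we have $|\sin(\theta/2)|\le\rho/L$. By \eqref{eq:mom} and \eqref{eq:outer}, $|P_+-P_-|\lesssim1/(sL)^2$. This proves positivity and \eqref{eq:coarse}.

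{\bf Step 5 (proof of \eqref{eq:fine})}: Now $L=N$ and $s=k$. Regard the expression for $P_+-P_-$ in \eqref{eq:inv} as a function $\Delta$ of the probabilities $p_r$ and of real positions $v_r$. Start with probabilities $k/N$ and positions $v_r+2\,\I[r\le\ell]$. These positions form an arithmetic progression, so the symmetry $r\mapsto N+1-r$ makes $\phi$ real and gives $\Delta=0$.

We move to the actual parameters in two stages. Throughout, $\sum p_r=k$, the bounds of Lemma~\ref{lem:scale}(ii) hold, $|z_r|\lesssim\rho$, and the positions advance by $1$ within each run. Steps 2 and 3 therefore apply uniformly along the way.

In the first stage, lower the first $\ell$ positions by $2\tau$, with $\tau$ going from $0$ to $1$. Then
\[
\partial_\tau\Phi=-2\theta\sum_{r\le\ell}\chi'_{p_r}(z_r)\prod_{r'\ne r}\chi_{p_{r'}}(z_{r'}).
\]
Here every $1-2p_r$ equals $\beta$. For inner $\theta$, \eqref{eq:chi} and \eqref{eq:im} give
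\[
|\im\partial_\tau\Phi|\lesssim\frac\rho N\cdot\ell\cdot\frac kN\bigl(\beta\rho^2+\rho\cdot\beta k\rho^3\bigr)\mathcal E
=\frac{\beta\ell}{N^2}(k\rho^3+k^2\rho^5)\mathcal E .
\]
For outer $\theta$, \eqref{eq:ek} and \eqref{eq:outer} give $|\partial\phi/\partial v_r|\lesssim|\theta|(k/N)(N|\theta|)^{-10}$. Since $\beta\ge\frac12$ in this case, $|\partial_\tau\phi|\lesssim(\beta\ell/N^2)\,k(N|\theta|)^{-9}$. Integrating against $|\sin(\theta/2)|$ and using \eqref{eq:mom}, we find that this stage changes $\Delta$ by $O\bigl(\beta\ell N^{-2}(kN)^{-2}\bigr)$.

In the second stage, keep the positions fixed and raise the tilt $\tau$ from $0$ to $t$. By \eqref{eq:deriv}, $|\partial_\tau p_r|\lesssim k$. For inner $\theta$, \eqref{eq:chi} and \eqref{eq:im} give
\[
|\im\partial_\tau\Phi|\lesssim Nk\bigl(\rho^3+\rho^2\cdot k\rho^3\bigr)\mathcal E=N(k\rho^3+k^2\rho^5)\mathcal E .
\]
For outer $\theta$, let $\zeta^{(r)}$ be $\zeta$ with its $r$th entry omitted. Then
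\[
|\partial\phi/\partial p_r|\le|\theta v_r||e_k(\zeta)|+|e_k(\zeta^{(r)})|+|e_{k-1}(\zeta^{(r)})|,
\]
so $|\partial_\tau\phi|\lesssim Nk(N|\theta|)^{-9}$. This stage therefore changes $\Delta$ by $O\bigl(tN(kN)^{-2}\bigr)$.

Adding the two changes and dividing by $P_++P_-\asymp1/(kN)$ proves \eqref{eq:fine}.
\end{proof}

\begin{lemma}\label{lem:sign}
There are positive integers $K_0,C_0$, depending only on $R$, with the following property. Suppose that $k\ge K_0$, $X-X_0\ge K_0$, and $u:=m(0)-X+\frac12\ge0$. Then Lemma~\ref{lem:ratio} applies for a unique $t\ge0$. Moreover, $H(X)>H(X-1)$ if either
\begin{itemize}
\item[(i)] $u\ge C_0N$, or
\item[(ii)] the $\omega_r$ are all equal, $u>0$, and $u\ge C_0\beta\ell/N$.
\end{itemize}
\end{lemma}
\begin{proof}
The function $m$ decreases strictly to $X_0$, so there is a unique $t\ge0$ with $m(t)=X-\frac12$. By Lemma~\ref{lem:scale}(i), a large $K_0$ forces $t$ to be small, and hence $s$ to be as large as we wish. If $t>1/N$, the error in \eqref{eq:coarse} is $O(t/s)$, which is less than $t$. If $t\le1/N$, then $t\asymp u/(kN^2)$ by Lemma~\ref{lem:scale}(iii). For large $K_0$ and $C_0$, this exceeds the error in \eqref{eq:coarse} in case (i), and the error in \eqref{eq:fine} in case (ii).
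\end{proof}

\section{Contestant 1: An Exact Threshold under the Flat Prior}
We can now classify the scores. Define
\[
d^*=\frac{n_0n_1-|n_0-n_1|}2,\qquad\text{so that}\qquad
d\le d^*\iff c\ge\frac12+\frac12\Bigl|\frac1{n_0}-\frac1{n_1}\Bigr| .
\]

\begin{proposition}\label{prop:main}
There are absolute constants $K$ and $C$ such that the following holds under the flat prior whenever $\min(n_0,n_1)\ge K$ and $c\ge\frac12$.
\begin{itemize}
\item[(a)] We have $\mu_1\le\cdots\le\mu_n$ if and only if $d\ne1$ and $d\le d^*$.
\item[(b)] Suppose that $n_1<n_0$ and $d>d^*$, and put
\[
i^*=n-1-\frac{(n-2)(d-d^*)}{n_0-n_1}.
\]
Then $\mu_i<\mu_{i+1}$ for $i\le i^*-C$, and $\mu_i>\mu_{i+1}$ for $i\ge i^*+C$. Furthermore, $0<\Gamma\le C/n_1$.
\end{itemize}
\end{proposition}
\begin{proof}
Assume $n_1\le n_0$, and use Section~\ref{sec:adj} with $R=1$. Take $K$ large compared with $K_0$ and $C_0$. At $t=0$ every $p_r$ equals $k/N$, so $m(0)=\frac12k(N+1)+2k(N-\ell)/N$. Substituting the value of $X$ gives the exact identity
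\begin{equation}\label{eq:u}
u=d^*-d+\beta\ell .
\end{equation}
If $d=1$, there is only one compatible labeling, and $\mu_{n_0}=1>0=\mu_{n_0+1}$. If $d=0$, the posterior is clearly monotone. Two cases remain.

{\bf Case 1 ($2\le d\le d^*$)}: Fix $i$. By \eqref{eq:red}, we must show that $H(X)\ge H(X-1)$.

Suppose first that $X-X_0\ge K_0$. By \eqref{eq:u}, $u\ge\beta\ell\ge C_0\beta\ell/N$. If $u>0$, Lemma~\ref{lem:sign}(ii) applies. If $u=0$, then $\beta\ell=0$ and $t=0$, so \eqref{eq:fine} gives $H(X)=H(X-1)$.

Suppose next that $X-X_0<K_0$ and $|k-\ell|<K_0$. Then $d<2K_0\le n_1$ by \eqref{eq:red}, and Proposition~\ref{prop:crank} applies.

Finally, suppose that $X-X_0<K_0\le|k-\ell|$. Every $k$-set $A$ satisfies
\begin{equation}\label{eq:excess}
\sum_{r\in A}x_r-X_0\ \ge\ \sum_{r\in A}r-\frac{k(k+1)}2,
\end{equation}
with equality when $A$ has as many elements above $\ell$ as $\{1,\ldots,k\}$ does. If the right side is less than $K_0$, then $A$ contains $1,\ldots,k-K_0$ and nothing above $k+K_0$, so equality holds. Consequently, for $0\le b<K_0$, the count $H(X_0+b)$ is the number of partitions of $b$; here we use $k,N-k\ge K_0$. This number is nondecreasing in $b$, and $H$ vanishes below $X_0$.

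{\bf Case 2 ($d^*<d\le n_0n_1/2$)}: Here $\beta>0$, and \eqref{eq:u} gives $u=\beta(i^*-i)$ and $|u|\le N$. Averaging \eqref{eq:excess} over $A$ gives $m(0)-X_0\ge k(N-k)/2$ for every $\ell$. The hypothesis $X-X_0\ge K_0$ is therefore automatic whenever $|u|\le N$.

The reflection $x\mapsto N+3-x$ replaces $\ell$ by $N-\ell$ and $u$ by $-u$, and it exchanges the two counts being compared. Applying Lemma~\ref{lem:sign}(ii) with or without this reflection, we find that $\mu_{i+1}-\mu_i$ has the sign of $u$ whenever $|u|\ge C_0\beta$, that is, whenever $|i-i^*|\ge C_0$.

For $i=n-1$ we have $\ell=0$ and $u=d^*-d<0$. The positions now form a single run, so reflection about their midpoint keeps $\ell=0$. Lemma~\ref{lem:sign}(ii) then requires only $-u>0$, and it gives $\mu_n<\mu_{n-1}$. This completes (a) and shows that $\Gamma>0$.

It remains to bound $\Gamma$. Since $|u|\le N$, Lemma~\ref{lem:scale}(iii) gives $t\lesssim1/(kN)$, after reflection if necessary. By \eqref{eq:coarse}, $|\log(H(X)/H(X-1))|\lesssim1/(kN)$ for every $i$. Each labeling has at most $2n_1$ indices with $y_i\ne y_{i+1}$, so \eqref{eq:tanh} gives $\sum_i|\mu_{i+1}-\mu_i|\lesssim1/n$. By \eqref{eq:gain}, $\Gamma\lesssim n/(n_0n_1)\lesssim1/n_1$.
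\end{proof}

\subsection{Example}
On a large balanced test set, exactly one score $c\ge\frac12$ can be exploited, namely $c=1-4/n^2$. For $n=4$ this formula gives the $0.75$ of \cite{W16}. If instead $n_0=9n_1$, the scores in $[\frac12,\frac12+\frac4{9n_1})$ can also be exploited, and at $c=\frac12$ the examples most likely to be positive are those in the \emph{middle} of the ranking.

Some lower bound on the class sizes is necessary. For $n_0=n_1=4$, $d=6$ and $i=4$, the positions are $1,2,3,6,7,8$ and $X=12$. Then $H(12)=2<3=H(11)$, so $\mu_5<\mu_4$ although $d\le d^*$.

\section{Contestant 2: Guesses That Are Probabilities}
We next allow unequal prior odds. Rescale them so that $\sum_j\hat y_j=n_1$, and let $\hat d$ be the right side of \eqref{eq:d} with $\hat y$ in place of $y$. This is the number of misclassified pairs that the guesses themselves predict.

\begin{proposition}\label{prop:good}
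For every $R$ there is a $K$ such that, if $w_n\le Rw_1$, $\min(n_0,n_1)\ge K$ and $n\le d\le\hat d-Kn$, then $\mu_1<\cdots<\mu_n$.
\end{proposition}
\begin{proof}
Exchanging the classes preserves $\hat d$, so assume $n_1\le n_0$. Fix $i$. By \eqref{eq:red}, $X-X_0=d-|i-n_0|\ge n_1$. At $t=0$, the $p_r$ are obtained from the $\hat y_j$ with $j\notin\{i,i+1\}$ by a common rescaling of the odds. They all move in the same direction, by a total of $|\hat y_i+\hat y_{i+1}-1|\le1$. Hence $u=\hat d-d+O(n)$, and Lemma~\ref{lem:sign}(i) applies when $K$ is large. Since $w_{i+1}\ge w_i$, the claim follows from \eqref{eq:red}.
\end{proof}

A score that is worse than predicted can reverse two nearly tied guesses. We now compute what this is worth to a calibrated contestant, whose guesses we no longer rescale. Let $h$ be a bounded probability density supported in $[\delta,1-\delta]$ for some $\delta>0$. Let $F$ be its distribution function and $\bar y$ its mean, and put
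\[
I=\int y^2(1-y)^2h(y)^2\dd y,\qquad V=\min_z\int y(1-y)\bigl(F(y)-z\bigr)^2h(y)\dd y .
\]

\begin{proposition}\label{prop:gain}
Let $\hat y_1<\cdots<\hat y_n$ be $n$ independent draws from $h$, sorted. Given these, let the labels be independent with $\Pr[y_j=1]=\hat y_j$. Set $\Gamma=0$ if a class is empty. Then, as $n\to\infty$,
\[
\E\,\Gamma=\Bigl(\frac{I}{4\bar y(1-\bar y)V}+o(1)\Bigr)\frac1{n^3}.
\]
\end{proposition}
\begin{proof}
Constants may now depend on $h$. Let $\hat\nu_j=\hat y_j(1-\hat y_j)$, let $\bar\jmath$ be the $\hat\nu$-weighted mean rank, and put
\[
\sigma^2=\sum_j\hat\nu_j(j-\bar\jmath)^2\asymp n^3,\qquad W=\sum_j(j-\bar\jmath)(y_j-\hat y_j),\qquad
T=\frac W{\sigma^2},\qquad g_{ij}=\log\frac{w_j}{w_i}.
\]
By the Hoeffding and Dvoretzky--Kiefer--Wolfowitz inequalities, the estimates
\[
\Bigl|\sum(y_j-\hat y_j)\Bigr|\le\sqrt n\log n,\quad |W|\le n^{3/2}\log n,\quad
\frac{\sigma^2}{n^3}=V+o(1),\quad \frac{n_1}n=\bar y+o(1)
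\]
hold outside an event whose probability is smaller than every power of $1/n$. That event contributes negligibly to all the expectations below. We assume these estimates in the pointwise bounds of Steps 1 and 2.

{\bf Step 1 (the posterior)}: Fix $i$. The tilted probabilities of Section~\ref{sec:adj}, now indexed by rank, have log-odds $\log w_j+\alpha+t(j-\bar\jmath)$. With sums over $j\notin\{i,i+1\}$, the conditions $\sum p_j=k$ and $m(t)=X-\frac12$ take the form
\[
\sum(p_j-\hat y_j)=O(\sqrt n\log n),\qquad \sum\frac{j-\bar\jmath}n(p_j-\hat y_j)=\frac Wn+O(1).
\]
As functions of $(\alpha,nt)$, the left sides vanish at the origin and form the gradient of a convex function whose Hessian has eigenvalues $\asymp n$ on the unit disk. There is therefore a solution, and it satisfies $|\alpha|+n|t|\lesssim n^{-1/2}\log n$. Taylor expansion gives $p_j-\hat y_j=\hat\nu_j(\alpha+t(j-\bar\jmath))+O(n^{-1}\log^2n)$. Substituting in the second condition yields $t=T+O(\varepsilon)$, where $\varepsilon=n^{-2}\log^2n$.

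Reflecting the positions negates both $t$ and the log-ratio in \eqref{eq:coarse}. Replacing subsets by their complements, with reciprocal weights, does the same and also replaces $k$ by $N-k$. Thus \eqref{eq:coarse} applies, with $s\asymp L\asymp n$, for either sign of $t$ and either majority class. By \eqref{eq:tanh},
\begin{equation}\label{eq:cal}
\mu_{i+1}-\mu_i=\Pr[y_i\ne y_{i+1}\mid n_1,d]\,\tanh\frac{g_{i,i+1}+T+O(\varepsilon)}2 .
\end{equation}

To evaluate the first factor, extend the tilt to examples $i$ and $i+1$. The posterior probability of each of their four labelings is proportional to its tilted probability times a number $P(k+a,X+b)$, with $|a|\le1$ and $|b|=O(n)$. There are no outer $\theta$ here. Fourier inversion and \eqref{eq:mom} therefore give
\[
|P(k+a,X+b)-P_+|\lesssim\iint\rho\,\mathcal E\dd\psi\dd\theta\lesssim n^{-5/2},
\]
whereas $P_+\asymp n^{-2}$. So the first factor in \eqref{eq:cal} is $\hat y_i(1-\hat y_{i+1})+\hat y_{i+1}(1-\hat y_i)+o(1)$, uniformly in $i$.

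{\bf Step 2 (only adjacent pairs matter)}: Let $\tau$ be a sufficiently large constant times $n^{-3/2}\log n$. The $g_{ij}$ are bounded, so \eqref{eq:cal} gives $\mu_{i+1}-\mu_i\ge\kappa(g_{i,i+1}-\tau)$. Summing, we obtain
\[
(\mu_i-\mu_{i+r})_+\lesssim r\tau\,\I[g_{i,i+r}\le r\tau].
\]
Let $Q_r$ count the indices $i$ with $g_{i,i+r}\le r\tau$. Before sorting, the log-odds are independent and have a bounded density $f$. Hence
\[
\E Q_r\le n\binom nr(\|f\|_\infty r\tau)^r\le n(Cn\tau)^r,\qquad
\sum_{r\ge2}r\tau\,\E Q_r\lesssim n^3\tau^3=o(1/n).
\]
For adjacent pairs, Step 1 gives, uniformly in $i$,
\[
(\mu_i-\mu_{i+1})_+=(1+o(1))\,\hat\nu_i(-T-g_{i,i+1})_++O(\varepsilon)\,\I[g_{i,i+1}\le\tau].
\]
Since $\varepsilon\,\E Q_1=o(1/n)$, we conclude that
\[
\E[n_0n_1\Gamma]=(1+o(1))\,\E\Psi(-T)+o(1/n),\qquad
\Psi(x):=\sum_i\hat\nu_i\bigl(\min(x,\tau)-g_{i,i+1}\bigr)_+ .
\]

{\bf Step 3 (averaging)}: We use the $L^1$ Berry--Esseen theorem \cite{CGS}: if independent centered variables $\xi_j$ have total variance $1$, then their sum is within Wasserstein distance $O(\sum\E|\xi_j|^3)$ of a standard normal variable $Z$. Given the guesses, this distance is $O(n^{-1/2})$ for $-W/\sigma$, and $\Psi$ is $Q_1$-Lipschitz. Replacing $-T$ by $Z/\sigma$, with $Z$ independent of the guesses, therefore costs $O(n^{-2}\E Q_1)=o(1/n)$.

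For a deterministic $x\in[0,\tau]$, adding the nonadjacent pairs to the sum $\Psi(x)$ changes its mean by $o(1/n)$, by Step 2. Thus, uniformly in $x$,
\begin{align*}
\E\Psi(x)&=n(n-1)\int_0^x(x-g)\int_{\mathbb R}\frac{e^a}{(1+e^a)^2}f(a)f(a+g)\dd a\dd g+o(1/n)\\
&=\tfrac12n^2x^2\,(I+o(1))+o(1/n).
\end{align*}
The last line uses the continuity of translation in $L^2$ and the substitution $y=e^a/(1+e^a)$.

The function $\Psi$ is nondecreasing and vanishes for $x\le0$. Outside the negligible event, $\Psi(Z/\sigma)$ therefore lies between the two values $\Psi\bigl((1\pm o(1))Z/\sqrt{Vn^3}\bigr)$, whose arguments are independent of the guesses. Since $\E Z_+^2=\frac12$ and $\tau n^{3/2}\to\infty$, we get $\E[n_0n_1\Gamma]=(I+o(1))/(4Vn)$. Dividing by $n_0n_1=(\bar y(1-\bar y)+o(1))n^2$ finishes the proof.
\end{proof}

\subsection{Example}
If the guesses are uniform on $[\frac14,\frac34]$, then $I=203/1920$ and $V=17/960$, so $\E\Gamma\sim\frac{203}{34}n^{-3}\approx6n^{-3}$. A contestant who is not told $n_1$, as in the original Attack 2, has less information and can gain no more in expectation. This does not conflict with the simulation in \cite{W16}, which used a tiny test set and a classifier that need not have been calibrated.

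\section{Conclusion}
We have determined when the AUC of a ranking is a reason to change that ranking. Under the flat prior, and for classes above a fixed size, the only exploitable scores are those below $\frac12+\frac12|1/n_0-1/n_1|$ and the one that reveals a single misclassified pair. For calibrated guesses, the expected value of re-ranking decays like $n^{-3}$. In these settings, faster inference would not turn Bayesian re-ranking from one score into a serious threat. Our results give no such assurance about several submissions, or about a submission that deliberately departs from the contestant's beliefs.

Two questions remain. We have not computed the constant $K$ in Proposition~\ref{prop:main}; our example shows only that it is at least $5$. Also, in the monotone range, each difference $\mu_{i+1}-\mu_i$ multiplied by the number of compatible labelings is a nonnegative integer. For small $d$ these integers count partitions by crank, and it would be interesting to find a natural statistic that they count for partitions inside a general rectangle.

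\end{document}
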